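\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\bO}{\mathbf\Omega}
\newcommand{\bl}{\mathbf l}
\newcommand{\mm}{\mathbf m}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bmu}{\bm\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
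\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\large Short proofs for the product of a singular Wishart matrix\\ and a singular Gaussian vector}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bodnar, Mazur, Muhinyuza and Parolya obtained a stochastic representation of the product of a singular Wishart matrix and an independent singular Gaussian vector, together with its normal limit in high dimension. We derive both from the polarization identity. The proofs need no theory of partitioned Wishart matrices, no Lindeberg condition and no delta method. Apart from the bounds on the nonzero eigenvalues of the covariance matrix, all growth assumptions turn out to be unnecessary. One term of the asymptotic variance in the original scalar limit theorem is incorrect. We prove that theorem with the correct term and determine exactly when the original normalization remains valid.
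\end{abstract}

\noindent AMS Classification: 60E05, 60E10, 60F05, 62H10, 62E20

\section{Introduction}

Under normal sampling, the sample mean is Gaussian, the sample covariance matrix is a scaled Wishart matrix, and the two are independent. Statistics built from both lead to the product $\bA\bz$ of a Wishart matrix $\bA$ and an independent normal vector $\bz$. Such products arise, for instance, in Bayesian discriminant analysis and portfolio choice.

The law of this product was studied by Bodnar, Mazur and Okhrin \cite{BMO13,BMO15}, while Bodnar, Mazur and Parolya \cite{BMP} proved a high-dimensional central limit theorem for it. Densities, moments and Edgeworth expansions were later given by Yonenaga \cite{Yon}, and densities for non-proportional covariance matrices by Bodnar, Kan and Mazur \cite{BKM}. The derivations in these last two works are not examined here.

The case of a singular population covariance matrix is treated by Bodnar, Mazur, Muhinyuza and Parolya \cite{BMMP}, whose arXiv version is the one we quote. Their Theorem~1 is a stochastic representation of $\bM\bA\bz$ for a constant matrix $\bM$. It is obtained from three auxiliary results on singular Wishart matrices, the partition theorem in Muirhead \cite[Theorem 3.2.10]{Mui}, and a formula for a matrix square root. Their Theorems~3 and~4 assert asymptotic normality. As in \cite{BMP}, the argument expands a quadratic form into non-central chi-squared variables, verifies Lindeberg's condition, and applies the delta method to a four-dimensional limit.

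In this paper both arguments are replaced by consequences of $4xy=(x+y)^2-(x-y)^2$. This identity turns $\bu^T\bA\bz$, for given $\bz$, into a weighted difference of two independent chi-squared variables. That fact is classical. The law of a sum of products of correlated normal variables goes back to Wishart and Bartlett \cite{WB} and Craig \cite{Cra}. Its two forms, as a chi-squared difference and as a normal mixture, are recorded by Gaunt \cite[Section 2.5]{Gau}, and multivariate mixtures of this type appear in Kotz, Kozubowski and Podg\'orski \cite{KKP} and Mattei \cite{Mat}.

Our contribution lies in how this fact is used. First, linear combinations determine a distribution, so the scalar identity already yields the full vector representation. Second, the weights of the chi-squared variables are \emph{linear} in one Gaussian variable and in the length of $\bz$. The limit theorem then follows from a second moment bound and the central limit theorem for i.i.d.\ summands. No limit law for a quadratic form in $\bz$ is needed.

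Theorems~1 and~4 of \cite{BMMP} are proved below under weaker hypotheses. Theorem~3 of \cite{BMMP} is false as printed, since the factor $\kappa/c$ in its variance should be $n\kappa$. We prove the corrected statement, and we recover the printed one in every case in which it holds.

Section~2 collects two elementary facts. The representation and the limit theorem are proved in Section~3. Section~4 compares the two variance formulas with the exact variance, and Section~5 concludes.

\section{Preliminary results}

Let $\bS$ be a positive semi-definite $k\times k$ matrix of rank $r\ge1$ with nonzero eigenvalues $\lambda_1\le\dots\le\lambda_r$. The notation $\bA\sim\mathcal W_k(n,\bS)$ means that $\bA\eqd\bX\bX^T$, where $\bX$ has $n\ge1$ independent $\N_k(\mathbf 0,\bS)$ columns. The integers $n$, $k$ and $r\le k$ are otherwise arbitrary. We write $|\cdot|$ for the Euclidean norm and put
\[
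\ip{\bu}{\bx}=\bu^T\bS\bx,\qquad \|\bx\|=\sqrt{\bx^T\bS\bx}.
\]

All that we need to know about the Wishart distribution is contained in Proposition~\ref{p1}.

\begin{proposition}\label{p1}
Let $\bA\sim\mathcal W_k(n,\bS)$, fix $\bu,\bx\in\mathbb R^k$, and set $a=\ip{\bu}{\bx}$ and $b=\|\bu\|\,\|\bx\|$. Then
\begin{equation}\label{pol}
\bu^T\bA\bx\eqd\frac{a+b}{2}\,\zeta_1+\frac{a-b}{2}\,\zeta_2 ,
\end{equation}
where $\zeta_1$ and $\zeta_2$ are independent $\chi^2_n$ variables.
\end{proposition}

\begin{proof}
If $b=0$, both sides vanish almost surely. Otherwise we may rescale so that $\|\bu\|=\|\bx\|=1$. Then $\ip{\bu+\bx}{\bu-\bx}=0$ and $\|\bu\pm\bx\|^2=2(1\pm a)$. Hence the jointly normal vectors $\bX^T(\bu\pm\bx)$ are independent, with covariance matrices $2(1\pm a)\bI_n$, and
\[
4\,\bu^T\bX\bX^T\bx=|\bX^T(\bu+\bx)|^2-|\bX^T(\bu-\bx)|^2\eqd2(1+a)\zeta_1-2(1-a)\zeta_2 .\qedhere
\]
\end{proof}

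The second proposition is a standard concentration bound for the length of a normal vector. It is used only for the limit theorem.

\begin{proposition}\label{p2}
Let $\bz\sim\N_k(\bmu,\kappa\bS)$ with $\kappa>0$, and let $\rho=[\kappa\tr(\bS^2)+\bmu^T\bS\bmu]^{1/2}$. Then $\E\|\bz\|^2=\rho^2$ and $\E(\|\bz\|-\rho)^2\le4\kappa\lambda_r^2$.
\end{proposition}

\begin{proof}
In an eigenbasis of $\bS$ we have $\|\bz\|^2=\sum_{i=1}^ry_i^2$, where the $y_i$ are independent normal variables with variances $\kappa\lambda_i^2$ and $\sum_i(\E y_i)^2=\|\bmu\|^2$. This gives the mean. For $y\sim\N(\nu,s^2)$ we have $\Var(y^2)=2s^4+4s^2\nu^2\le4s^2\,\E y^2$, so $\Var(\|\bz\|^2)\le4\kappa\lambda_r^2\rho^2$. It remains to note that $\bigl|\|\bz\|-\rho\bigr|\le\bigl|\|\bz\|^2-\rho^2\bigr|/\rho$.
\end{proof}

\section{Main results}

From now on $\bA\sim\mathcal W_k(n,\bS)$ and $\bz\sim\N_k(\bmu,\kappa\bS)$, $\kappa>0$, are independent. In particular, \eqref{pol} holds conditionally on $\bz$ with $\bx=\bz$. Further, $\bM$ is a constant $p\times k$ matrix such that $\bM\bS\bM^T$ is nonsingular. This condition is implicit in \cite{BMMP}, where the inverse square roots in Theorems~1 and~4 do not exist without it.

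\subsection{Finite sample results}

We begin with Theorem~1 of \cite{BMMP}. The restrictions $r<k$ and $p<r\le n$ imposed there are not required.

\begin{theorem}\label{t1}
Let $\bP=(\bM\bS\bM^T)^{-1/2}\bM\bS^{1/2}$ and $\bQ=\bP^T\bP$. Then
\begin{equation}\label{rep}
\bM\bA\bz\eqd\zeta\,\bM\bS^{1/2}\bt+\sqrt\zeta\,(\bM\bS\bM^T)^{1/2}\,\bB\,\bz_0 ,
\end{equation}
with
\[
\bB=\sqrt{\bt^T\bt}\;\bI_p-\frac{\sqrt{\bt^T\bt}-\sqrt{\bt^T(\bI_k-\bQ)\bt}}{\bt^T\bQ\bt}\;\bP\bt\bt^T\bP^T ,
\]
where $\zeta\sim\chi^2_n$, $\bt\sim\N_k(\bS^{1/2}\bmu,\kappa\bS^2)$ and $\bz_0\sim\N_p(\mathbf 0,\bI_p)$ are independent.
\end{theorem}

The matrix $\bB$ is well defined. Indeed, $\bQ$ is an orthogonal projection because $\bP\bP^T=\bI_p$, and $\bt^T\bQ\bt=|\bP\bt|^2>0$ almost surely because $\bP\bt$ is a nonconstant normal vector.

\begin{proof}
Take $\bt=\bS^{1/2}\bz$, with $\bz$ independent of $(\zeta,\bz_0)$, and let $\by$ be the right-hand side of \eqref{rep}. Fix $\bl\in\mathbb R^p$ and put $\bu=\bM^T\bl$, $a=\ip{\bu}{\bz}$ and $b=\|\bu\|\,\|\bz\|$.

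The symmetric matrix $\bB$ multiplies $\bP\bt$ by $(|\bt|^2-|\bP\bt|^2)^{1/2}$, and it multiplies vectors orthogonal to $\bP\bt$ by $|\bt|$. Thus $\bB^2=|\bt|^2\bI_p-\bP\bt\bt^T\bP^T$. Since $|\bt|=\|\bz\|$ and $(\bM\bS\bM^T)^{1/2}\bP\bt=\bM\bS\bz$, it follows that
\[
\bl^T\by\mid\bz,\zeta\ \sim\ \N\bigl(\zeta a,\ \zeta(b^2-a^2)\bigr).
\]
Now apply the formula $\E e^{-s\zeta/2}=(1+s)^{-n/2}$, valid for $\operatorname{Re}s\ge0$, to this mixture and to \eqref{pol}:
\begin{align*}
\E\bigl(e^{i\bl^T\by}\mid\bz\bigr)&=(1-2ia-a^2+b^2)^{-n/2}\\
&=(1-ia-ib)^{-n/2}(1-ia+ib)^{-n/2}=\E\bigl(e^{i\bl^T\bM\bA\bz}\mid\bz\bigr).
\end{align*}
The principal powers factor in this way because both factors have positive real part. Taking expectations shows that $\by$ and $\bM\bA\bz$ have the same characteristic function.
\end{proof}

The case $p=1$ is Corollary~2 of \cite{BMMP}.

\begin{corollary}
If $\mm^T\bS\mm>0$, then
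\[
\mm^T\bA\bz\eqd\zeta\,\mm^T\bS\bz+\sqrt\zeta\,\bigl[\mm^T\bS\mm\cdot\bz^T\bS\bz-(\mm^T\bS\bz)^2\bigr]^{1/2}z_0,
\]
where $\zeta\sim\chi^2_n$, $z_0\sim\N(0,1)$ and $\bz$ are independent.
\end{corollary}

The same computation gives the characteristic function of $\bA\bz$ in the form
\[
\E e^{i\bu^T\bA\bz}=\E\bigl[(1-i\ip{\bu}{\bz})^2+\|\bu\|^2\|\bz\|^2\bigr]^{-n/2}.
\]
Integrating over $\bz$ first instead of $\zeta$ is the Gaussian integral carried out in \cite[Theorem 2]{BMMP}, and we have nothing to add to that step.

\subsection{Asymptotic distribution under double asymptotic regime}

Now let $p$ be fixed, and allow $k$, $r$, $\kappa$, $\bmu$, $\bS$ and $\bM$ to depend on $n$ in any way. We keep one assumption from \cite{BMMP}:
\begin{description}
\item[(A1)] There are constants $l_1,L_1$, not depending on $n$, with $0<l_1\le\lambda_1\le\lambda_r\le L_1<\infty$.
\end{description}
For $d\ge0$ define the positive definite matrix
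\[
\bO_d=\bM\bS\bmu\bmu^T\bS\bM^T+\bigl[\kappa\tr(\bS^2)+\bmu^T\bS\bmu\bigr]\bM\bS\bM^T+d\,\kappa\,\bM\bS^3\bM^T .
\]
Theorem~3 of \cite{BMMP} centres the product at $\bM\bS\bmu$, whereas Theorem~4 there centres it at $\bM\bS\bz$. The next theorem covers both choices.

\begin{theorem}\label{t2}
Assume (A1).
\begin{enumerate}
\item[(a)] As $n\to\infty$,
\[
\sqrt n\,\bO_n^{-1/2}\Bigl(\frac1n\bM\bA\bz-\bM\bS\bmu\Bigr)\tod\N_p(\mathbf 0,\bI_p).
\]
\item[(b)] As $n\to\infty$ and $r\to\infty$, for every fixed $d\ge0$,
\[
\sqrt n\,\bO_d^{-1/2}\Bigl(\frac1n\bM\bA\bz-\bM\bS\bz\Bigr)\tod\N_p(\mathbf 0,\bI_p).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=1$ and $d=n$ in case (a), and $\theta=0$ in case (b). Fix a unit vector $\bl\in\mathbb R^p$ and let $T$ be $\bl^T$ times the statistic in question. By the Cram\'er--Wold device, it suffices to show that $T\tod\N(0,1)$.

Let $\mm=\bM^T\bO_d^{-1/2}\bl$ and $v=\Var\ip{\mm}{\bz}=\kappa\,\mm^T\bS^3\mm>0$. With $\rho$ as in Proposition~\ref{p2}, the definition of $\bO_d$ gives
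\begin{equation}\label{unit}
\ip{\mm}{\bmu}^2+\rho^2\|\mm\|^2+d\,v=1 .
\end{equation}
By (A1), the left-hand side is at least $\kappa l_1^2(r+d)\|\mm\|^2$. Therefore, in both cases,
\begin{equation}\label{eps}
v\le\kappa L_1^2\|\mm\|^2\le\varepsilon:=\frac{L_1^2}{l_1^2(r+d)}\longrightarrow0 .
\end{equation}

Take $\zeta_1,\zeta_2$ as in Proposition~\ref{p1}, independent of $\bz$, and set
\[
\xi=\frac{\zeta_1+\zeta_2-2n}{2\sqrt n},\qquad
\eta=\frac{\zeta_1-\zeta_2}{2\sqrt n},\qquad
g=\frac{\ip{\mm}{\bz-\bmu}}{\sqrt v}.
\]
The pair $(\xi,\eta)$ is a normalized sum of $n$ i.i.d.\ vectors with mean zero and covariance matrix $\bI_2$, whose law does not depend on $n$. The variable $g$ is standard normal and independent of this pair. Hence $(g,\xi,\eta)^T\tod\N_3(\mathbf 0,\bI_3)$. By \eqref{pol},
\begin{align}
T&\eqd\theta\sqrt{nv}\,g+\ip{\mm}{\bz}\,\xi+\|\mm\|\,\|\bz\|\,\eta\label{exact}\\
&=\theta\sqrt{nv}\,g+\ip{\mm}{\bmu}\,\xi+\rho\|\mm\|\,\eta+R,\nonumber
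\end{align}
where $R=\ip{\mm}{\bz-\bmu}\,\xi+\|\mm\|(\|\bz\|-\rho)\,\eta$. Proposition~\ref{p2} and \eqref{eps} yield
\[
\E R^2=v+\|\mm\|^2\,\E(\|\bz\|-\rho)^2\le5\varepsilon\longrightarrow0 .
\]

Finally, consider the deterministic coefficient vector $\bw=(\theta\sqrt{nv},\ip{\mm}{\bmu},\rho\|\mm\|)^T$. By \eqref{unit} and \eqref{eps}, $|\bw|^2=1$ in case (a) and $|\bw|^2=1-dv\to1$ in case (b). So every subsequence has a further subsequence along which $\bw$ converges to a unit vector. Along it, $T\tod\N(0,1)$ by Slutsky's theorem. The whole sequence therefore has this limit.
\end{proof}

In \cite{BMMP} it is assumed that $r/n\to c$, and the normalizing matrix is $\bO_{1/c}$, which is defined only for $c>0$. Part (b) with $d=1/c$ is thus Theorem~4 of that paper. Part (a) with $p=1$ is its Theorem~3 with $\kappa/c$ replaced by $n\kappa$, and it also covers $c=0$. (The hypothesis $r<p$ in those two theorems is a misprint for $r<k$.) We have not used their condition (A2) on $\bmu$, the analogous bounds on $\bM$, the condition $\kappa r=O(1)$, or any assumption on $r/n$.

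\section{Finite sample performance}

The normalization in Theorem~\ref{t2}(a) can be checked against the exact variance. With $\theta=1$, the right-hand side of \eqref{exact} has the law of $\sqrt n\,(n^{-1}\mm^T\bA\bz-\mm^T\bS\bmu)$ for every $n$ and every $\mm$ with $\|\mm\|>0$. Its three terms are centred and uncorrelated, with variances $nv$, $\ip{\mm}{\bmu}^2+v$ and $\rho^2\|\mm\|^2$. Consequently,
\[
\operatorname{Cov}\bigl(n^{-1/2}\bM\bA\bz\bigr)=\bO_{n+1}.
\]
For $\kappa=1/n$, the last term of $\bO_n$ also agrees with the corresponding term in \cite[Theorem 1]{BMP}. The discrepancy in \cite{BMMP} enters at equation (5) there, where the variance $n\kappa\,\mm^T\bS^3\mm$ of $\sqrt n\,\mm^T\bS\bz$ is recorded as $(\kappa/c)\,\mm^T\bS^3\mm$.

Let $p=1$ and $\bM=\mm^T$, and write $\sigma_d^2$ for $\bO_d$. Theorem~3 of \cite{BMMP} claims a standard normal limit for
\[
S_n=\sqrt n\,\sigma_{1/c}^{-1}\Bigl(\frac1n\mm^T\bA\bz-\mm^T\bS\bmu\Bigr).
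\]
For a counterexample, take
\[
k=n+1,\qquad \bS=\operatorname{diag}(\bI_n,0),\qquad \bmu=\mathbf 0,\qquad \kappa=1/n,\qquad \mm=(1,0,\dots,0)^T .
\]
All assumptions of that theorem hold with $c=1$. However, $\sigma_n^2=2$ and $\sigma_{1/c}^2=1+1/n$, so $S_n\tod\N(0,2)$ by Theorem~\ref{t2}(a). The following corollary describes the general situation.

\begin{corollary}
Assume (A1) and $r/n\to c\in(0,\infty)$. Then $S_n\tod\N(0,1)$ if and only if $\bmu^T\bS\bmu/(n\kappa)\to\infty$.
\end{corollary}

\begin{proof}
The statistic $S_n$ is $\sigma_n/\sigma_{1/c}$ times the statistic of Theorem~\ref{t2}(a). It therefore has a standard normal limit exactly when $\sigma_n/\sigma_{1/c}\to1$. Write $\asymp$ for equality up to factors that are bounded away from $0$ and $\infty$ for large $n$. We have $\mm^T\bS^3\mm\asymp\|\mm\|^2$, $\tr(\bS^2)\asymp n$ and $\ip{\mm}{\bmu}^2\le\|\mm\|^2\|\bmu\|^2$. Hence
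\[
\frac{\sigma_n^2}{\sigma_{1/c}^2}-1=\frac{(n-1/c)\,\kappa\,\mm^T\bS^3\mm}{\sigma_{1/c}^2}\asymp\frac{n\kappa}{n\kappa+\bmu^T\bS\bmu},
\]
which proves the claim.
\end{proof}

This also explains the good fit in the simulations of \cite{BMMP}. There $\kappa=1/n$ and $\lambda_r\le1$, so $\sigma_n^2/\sigma_{1/c}^2-1\le1/(\bmu^T\bS\bmu)$, while $\bmu^T\bS\bmu$ is drawn with mean $r/6$. The two normalizations are then nearly equal.

\section{Summary}

Polarization writes a bilinear form in a Wishart matrix as a weighted difference of two independent chi-squared variables, whatever the rank of the covariance matrix. One comparison of characteristic functions turns this into the stochastic representation of $\bM\bA\bz$. Replacing the two random coefficients in \eqref{exact} by constants costs at most $5\varepsilon$ in mean square and gives asymptotic normality. With deterministic centring, the limit theorem holds under the eigenvalue bounds alone, once the factor $\kappa/c$ in the variance is corrected to $n\kappa$.

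\end{document}
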